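# A logarithmic barrier for block thresholds tuned with coefficient variances only

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating regression data onto a dyadic grid correlates their wavelet coefficients. Chicken's BlockSure estimator shrinks these coefficients in blocks of length about $\log n$. It selects its threshold by Stein's unbiased risk estimate with the off-diagonal covariances dropped. We show that this shortcut can destroy the rate of convergence. Under explicit conditions on the block covariances, the mean squared error is of exact order $1/\log n$ at every function in a Besov ball with $p\ge2$ and $\alpha>1/2$. The conditions hold for i.i.d. normal errors of known variance at $2^J-1$ equispaced points, and in probability at uniformly distributed points. With the covariances restored and enough vanishing moments, the rate is $n^{-2\alpha/(2\alpha+1)}$ for the first design, and the same up to logarithms for the second. For the first design, no monotone, absolutely continuous block threshold rule tuned by the shortcut converges at a polynomial rate, even at the zero function.

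## 1 Introduction

Consider the regression model
$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $0\le x_1<\dots<x_n\le1$ and $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ known. For white noise on a dyadic grid, thresholding wavelet coefficients in blocks attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$ without knowledge of the smoothness $\alpha$. See Hall et al. [9] and Cai [3].

Kovac and Silverman [13] treated other designs by interpolating onto a dyadic grid and computing the variances of the resulting coefficients. Chicken [5] combined the two ideas, comparing the energy of each block with $\lambda$ times the sum of its variances. His convergence theorem concerns a fixed $\lambda$. The estimator that does best in his simulations, BlockSure, chooses $\lambda$ by Stein's unbiased risk estimate (SURE) [14], omitting the terms that involve covariances between distinct coefficients. Ten of his tables suggest that the omission costs almost nothing, but no rate is given for BlockSure.

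Earlier theory gives little reason to distrust the omission. For term-by-term rules, SURE needs only the variances, and versions of it with a sparsity pretest are rate optimal for white noise and for some correlated noises [7, 11, 12]. Cai and Zhou [4] proved the corresponding result for block rules in white noise. SURE with a full covariance matrix is used by de Loynes et al. [6], and Bellec and Zhang [2] give oracle inequalities for tuning by the exact SURE.

The closest negative result we know is that of Hart [10]: cross-validation can select far too small a bandwidth when the errors are positively correlated. Recently Barnhard [1] computed the bias that a diagonal covariance approximation causes in SURE for linear smoothers. In those settings the risk of a linear estimator is already misjudged. Here every coefficient variance is correct, so the risk of every fixed rescaling of the coefficients is estimated without bias. When the covariances are bounded and nondegenerate, the omitted term is smaller than the noise energy of a block by a factor of order $\log n$.

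We show that this term nevertheless determines the rate.

* On a block of pure noise, its expectation is given by an exact identity. Omitting it always understates the risk, whatever the signs of the correlations.
* Under conditions on the block covariances, the selected $\lambda$ is $1+O_P((\log n)^{-1/2})$ and the error is of exact order $1/\log n$. The constants come from a one-dimensional minimization. The conditions are verified for i.i.d. errors on two simple designs.
* If the variances are constant within blocks and a positive fraction of the blocks are correlated, replacing the James–Stein rule by another monotone, absolutely continuous threshold rule cannot restore a polynomial rate.

For comparison, we also show that restoring the covariances restores the polynomial rate.

Section 2 defines the estimators and Section 3 gives examples. The theorems are stated in Section 4 and proved in Section 5. The Appendix contains an approximation lemma and verifies the conditions for the examples.

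## 2 Wavelets, function spaces, and the estimators

### 2.1 Wavelets

Let $N=2^J$ with $N/2<n\le N$. Let $W$ be the orthogonal periodized wavelet transform for a Daubechies pair $\phi,\psi$ with $r\ge1$ vanishing moments. Level $j$ is said to have *depth* $m=J-j$. The rows of $W$ at depth $m$ are the periodized shifts, by multiples of $2^m$, of the unit vector $g^{(m)}_i=\langle\psi,\phi_{mi}\rangle$.

This vector annihilates polynomials of degree less than $r$. Its *window*, the smallest interval containing its support, has length at most $C2^m$. Boundedness of $\psi$ and Bessel's inequality give
$$\|g^{(m)}\|_\infty\le C2^{-m/2},\qquad \|g^{(m)}-g^{(m)}_{\cdot+1}\|\le\|\psi-\psi(\cdot+2^{-m})\|_{L^2}\to0 .\tag{2}$$
Throughout, $c$ and $C$ denote positive constants not depending on $N$.

### 2.2 Function spaces

Let $B^\alpha_{pq}(M)$ be the usual Besov ball on $[0,1]$. We always take $2\le p\le\infty$, $1\le q\le\infty$ and $\alpha>1/2$, so its members are continuous. We use only the following consequence of the embedding in $B^\alpha_{2\infty}$ and the Littlewood–Paley decomposition [15]. Each $f$ in the ball is a uniformly convergent sum of smooth functions,
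$$f=\sum_{k\ge0}f_k,\qquad \|f_k^{(l)}\|_{L^2}\le C2^{k(l-\alpha)},\quad l=0,1,r.\tag{3}$$

### 2.3 The estimators

Let $R$ be the matrix of linear interpolation onto the points $\tilde x_i=(i-\frac12)/N$, with the nearest observation used outside $[x_1,x_n]$. Write $\tilde f=(f(x_i))$, $f^*=(f(\tilde x_i))$ and $\Gamma=R\Sigma R'$. Then
$$X=WRy=\mu+z,\qquad \mu=WR\tilde f,\qquad z\sim N(0,W\Gamma W').$$

Each level is cut into consecutive blocks of length $L$, where $\frac12\log N\le L\le\log N$. The $O(\log^2N)$ coarse and leftover coefficients are not shrunk. The number $B$ of blocks satisfies $BL/N\to1$.

For a block $b$, let $V_b$ be the covariance matrix of $X_b$, $D_b$ its diagonal part, and $\kappa_b$ its largest eigenvalue. Put
$$S_b=\|X_b\|^2,\quad T_b=\operatorname{tr}V_b,\quad Q_b=\operatorname{tr}V_b^2,\quad \Delta_b=\operatorname{tr}(V_b-D_b)^2,$$
$$a_b=Q_b/T_b,\qquad \tau_b=\sqrt{2LQ_b}/T_b,\qquad \delta_b=\Delta_b/Q_b .$$
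Thus $\delta_b$ is the share of the squared covariances lying off the diagonal. Since $\operatorname{tr}D_b^2\ge T_b^2/L$,
$$a_b\ge T_b/L,\qquad 0\le\delta_b\le1-2/\tau_b^2.\tag{4}$$
The last inequality is an equality when the variances in the block are equal. Blocks with $T_b=0$ are noise free. They are left unshrunk, and their ratios are set to zero.

With $t_b=\lambda T_b$, a block rule has the form
$$\hat\mu_b(\lambda)=h_bX_b,\qquad h_b=h(S_b/t_b).$$
The James–Stein rule is $h(s)=(1-1/s)_+$. Define
$$U_b^A(\lambda)=h_b^2S_b-2h_b(S_b-T_b)+4h'(S_b/t_b)\,X_b'A_bX_b/t_b,\qquad U^A=\sum_bU_b^A,\tag{5}$$
for $A=V$ or $A=D$. By Stein's formula, $S_b-T_b+U_b^V$ is unbiased for $E\|\hat\mu_b-\mu_b\|^2$. Deleting the off-diagonal derivatives, as in Section 3.1 of [5], replaces $U^V$ by $U^D$.

Let $\mathcal L_0$ be the set of multiples of $2^{-\lfloor J/2\rfloor}$ in $[1,100\log N]$. The candidate set $\mathcal L$ may be any set with
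$$\mathcal L_0\cap[1,2]\subset\mathcal L\subset(0,100\log N].$$
This includes the interval $(0,4.50524)$ used in [5]. To *tune by* $U$ means to take any measurable $\hat\lambda\in\mathcal L$ with $U(\hat\lambda)\le\inf_{\mathcal L}U+1$. The estimate is $\hat f=W'\hat\mu(\hat\lambda)$, and
$$\mathrm{MSE}(f)=N^{-1}E\|\hat f-f^*\|^2 .$$
BlockSure is the James–Stein rule tuned by $U^D$.

## 3 Examples

### 3.1 One block

Take $L=8$ and $\mu_b=0$, and let the block consist of four independent standard normal variables, each repeated twice. Then $S_b/4$ has density $se^{-s}$, and $X_b'(V_b-D_b)X_b=S_b$. For the James–Stein rule, direct integration gives
$$EU_b^V(\lambda)=8e^{-2\lambda},\qquad EU_b^D(\lambda)=8(1-\lambda)e^{-2\lambda}.$$
The first expression is the true risk, and it decreases to zero. The second is minimized at $\lambda=3/2$.

So the omitted term is small compared with $T_b$, but not compared with the risk of a block of noise. Nearly all blocks are essentially noise, and they decide the choice of $\lambda$.

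### 3.2 Two designs

In both designs the errors are i.i.d. $N(0,\sigma^2)$.

**Design (a).** Here $n=N-1$ and $x_i=i/(n+1)$. Each interior grid value is the average of two observations. Away from its ends, $\Gamma$ is therefore tridiagonal, with entries $\sigma^2/2$ and $\sigma^2/4$. If $g^{(1)}=(g_0,\dots,g_{2r-1})$, two finest-level coefficients $r$ places apart have covariance
$$\sigma^2g_0g_{2r-1}/4\ne0 .\tag{6}$$

**Design (b).** Here the $x_i$ are an ordered uniform sample, independent of the errors, and $n/N\to\rho\in[\frac12,1]$. The MSE is conditional on the design. This is one of the designs simulated in [5].

## 4 Theorems on convergence rates

Two conditions will be used.

**(A1)** For some $w\ge1$ bounded by a power of $\log N$, the design cuts $[0,1]$ into intervals of length at most $w/N$, the operator norm of $\Gamma$ is at most $w$, and $\Gamma_{ii'}=0$ for $|i-i'|>w$.

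**(A2)** For a uniformly chosen block, $(a_b,\tau_b,\delta_b)$ converges in distribution to a law $\nu$ on $\mathbb R^3$ with $\nu(a>0)=1$. Also $Ea_b\to\int a\,d\nu<\infty$, and $\kappa_b^2/Q_b\to0$ in probability.

For a standard normal $Z$, let $\bar\Phi(v)=P(Z>v)$ and $G(v)=E(Z-v)_+^2$. Define
$$\Psi(u)=\int2a\,G(u/\tau)\,d\nu,\qquad F(u)=\Psi(u)-\int4a\delta\,\bar\Phi(u/\tau)\,d\nu .$$
At $\lambda=1+u/\sqrt L$, these will be the limits of the risk per block and of the BlockSure criterion per block. Note that $0<\Psi<\infty$.

**Theorem 1** *Assume (A1) and (A2), and let $\hat f$ be BlockSure.*

*(i) If $F$ takes a negative value, it has a smallest and a largest minimizer, $0<u_-\le u_+<\infty$, and*
$$\Psi(u_+)\le\liminf\ L\inf_{f\in B^\alpha_{pq}(M)}\mathrm{MSE}(f)\le\limsup\ L\sup_{f\in B^\alpha_{pq}(M)}\mathrm{MSE}(f)\le\Psi(u_-).$$
*The distance from $\sqrt L(\hat\lambda-1)$ to $[u_-,u_+]$ tends to zero in probability.*

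*(ii) $F$ takes a negative value if $\tau$ is bounded under $\nu$ and there are $\tau_0,\delta_0>0$ such that $\nu(\tau\ge\tau_0)>0$ and $\delta\ge\delta_0$ almost surely on $\{\tau\ge\tau_0\}$.*

*(iii) If $F$ is everywhere positive, then $\sup_f\mathrm{MSE}(f)=o(1/L)$.*

The lower bound holds at every function in the ball. When the minimizer is unique, part (i) gives the exact asymptotic constant.

Theorem 1 of [5] is not contradicted. It fixes $\lambda$, and it assumes that $V=W\Gamma W'$ is invertible with $VM^bVM^bV=VM^bV$, where $M^b$ is the projection on block $b$. These assumptions give $M^bVM^b=M^b$, so $V_b=I$ and $\delta_b=0$. Our result shows that its conclusion cannot be extended to BlockSure with correlated blocks.

The failure is not peculiar to the James–Stein rule.

**Theorem 2** *Suppose that $\|\Gamma\|\le K$, and that all but $O(\log N)$ blocks have $D_b=\sigma_b^2I$ with $\sigma_b^2\ge1/K$. Suppose also that a fixed positive fraction of the blocks have $\delta_b\ge\delta_0>0$. Let $h:[0,\infty)\to[0,1]$ be a fixed nondecreasing, absolutely continuous function that vanishes exactly on $[0,1]$. If this rule is tuned by $U^D$, then*
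$$n^{\gamma}\,\mathrm{MSE}(0)\to\infty\qquad\text{for every }\gamma>0 .$$

The hard rule $h(s)=I(s>1)$ is also tuned in [5], by (5) with $h'=0$. We show at the end of Section 5.2 that it has $\mathrm{MSE}(0)\ge n^{-(1-\log2)/2-o(1)}$ whenever $\sum_bT_b\ge cN$, even for white noise. The exponent is about $0.153$.

The next theorem confirms that the omitted covariances cause the loss in Theorem 1.

**Theorem 3** *Assume (A1) and $\frac12<\alpha<r$. Let the James–Stein rule be tuned by $U^V$ over $\mathcal L_0$. Then*
$$\sup_{f\in B^\alpha_{pq}(M)}\mathrm{MSE}(f)\le C(\log n)^Cn^{-2\alpha/(2\alpha+1)}.$$
*If $w$ is bounded and $T_b\ge cL$ for all but $O(\log N)$ blocks, the logarithmic factor may be removed.*

For bounded $w$, each row of $V_b$ has $O(1)$ nonzero entries, and the algorithm of [13] computes them. All the omitted quadratic forms can then be found in $O(n)$ operations.

**Corollary 1** *In designs (a) and (b), BlockSure satisfies*
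$$\frac c{\log n}\le\mathrm{MSE}(f)\le\frac C{\log n}\qquad\text{for all }f\in B^\alpha_{pq}(M).$$
*This holds for all large $n$ in (a), and with probability tending to one in (b). Theorem 2 and the logarithm-free bound of Theorem 3 apply to (a). The first bound of Theorem 3 applies to (b) with probability tending to one.*

These results are asymptotic, and we do not determine how large $n$ must be for the loss to appear. Tables 5–14 of [5] have $L\le8$. There the two criteria give nearly equal errors, and the diagonal one usually selects slightly larger thresholds. We have not tried to reproduce those tables.

## 5 Proofs

The subscript $b$ is dropped when a single block is under discussion.

### 5.1 Theorem 1

The following lemma is proved in the Appendix.

**Lemma 1** *Under (A1), for $\frac12<\alpha<r$, $f\in B^\alpha_{pq}(M)$ and $t\ge1$, we have $\|R\tilde f-f^*\|^2\le Cw^2$ and*
$$\sum_b\min(\|\mu_b\|^2,t)\le C\left[N^{1/(2\alpha+1)}(t/L)^{2\alpha/(2\alpha+1)}+t\log N+w^2\right].$$

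**Removing the signal.** By embedding we may assume $\alpha<r$. Let $f=f_N$ be any sequence in the ball. Call a block *quiet* if $T_b>0$ and $\|\mu_b\|\le1$. By Lemma 1, at most $C\sqrt N$ blocks have $\|\mu_b\|>1$, and the sum of $\|\mu_b\|^2$ over quiet blocks is at most $C\sqrt N$.

For the James–Stein rule, $\|\hat\mu_b-X_b\|^2\le t$. Also $0\le X'AX\le TS$ for $A=V$ or $D$. Hence every block satisfies
$$|U_b^A+S-T|\le(\lambda+3)T,\qquad\|\hat\mu_b-\mu_b\|^2\le2\|z_b\|^2+2\lambda T.\tag{7}$$

Write $\lambda=1+u/\sqrt L$ and $\hat u=\sqrt L(\hat\lambda-1)$. With sums over quiet blocks, let
$$H_1(u)=\frac1B\sum h_b^2S_b,\qquad H_2(u)=\frac1B\sum h_b(S_b-T_b),$$
$$H_3(u)=\frac1B\sum\frac{4t_bX_b'D_bX_b}{S_b^2}I(S_b>t_b),\qquad H=H_1-2H_2+H_3 .$$

Since $T\le wL$, (7) shows that the other blocks contribute to $U^D$ a term free of $\lambda$, plus a term that is uniformly $o(B)$. Their expected loss is also $o(B)$. So are the interpolation error and the risk of the unshrunk coefficients. Therefore
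$$H(\hat u)\le H(u)+o(1)\quad\text{for all candidates }u,\tag{8}$$
with a deterministic $o(1)$, and
$$(L\cdot\mathrm{MSE})^{1/2}=(1+o(1))\,(EH_1(\hat u))^{1/2}+o(1).\tag{9}$$

**The limit at fixed $u$.** Choose a quiet block uniformly at random, independently of the noise. Put
$$\zeta=\frac{\|z\|^2-T}{\sqrt{2Q}},\qquad\xi=\frac{S-T}{\sqrt{2Q}} .$$
By (A2) and Lyapunov's theorem, $(a,\tau,\delta,\zeta)$ converges in distribution to $\nu\otimes N(0,1)$.

Now $Q=2La^2/\tau^2\to\infty$ in probability. Given the block, $E(\xi-\zeta)^2\le(4\kappa+1)/(2Q)$. So $\xi-\zeta\to0$ and $S/T=1+\tau\xi/\sqrt L\to1$ in probability.

Given the block, $z'Dz$ has mean $(1-\delta)Q$ and variance at most $2\kappa^2Q$, while $\mu'D\mu\le\kappa$. Thus $X'DX/S-a(1-\delta)\to0$ in probability.

Since $t-T=(u/\tau)\sqrt{2Q}$, the summands of $H_1,H_2,H_3$ converge in distribution to
$$2a(Z-u/\tau)_+^2,\qquad2aZ(Z-u/\tau)_+,\qquad4a(1-\delta)I(Z>u/\tau).\tag{10}$$

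We next check uniform integrability. The summands vanish unless $S>t$, and $t\ge T/2$ for large $N$. On that event, using (4),
$$h^2S\le4(\sqrt S-\sqrt t)^2,\qquad|\sqrt t-\sqrt T|\le|u|\sqrt a,\qquad(\|z\|-\sqrt T)^2\le2a\zeta^2,$$
$$|h(S-T)|\le h^2S+|u|\sqrt{2a\,h^2S},\qquad X'DX/S\le4+4z'Dz/T .$$
Each summand is therefore bounded in absolute value by
$$C(1+a+a\zeta^2+a\,z'Dz/Q).$$
Here $a$ is uniformly integrable by (A2). Given the block, $E\zeta^4\le15$ and $E(z'Dz/Q)^2\le3$. So the bound is uniformly integrable.

Blocks of depth greater than $m$ form a fraction at most $2^{-m}+o(1)$ of all blocks. By (A1), each block of depth at most $m$ is correlated with only $o(B)$ others of depth at most $m$. The proportion of dependent pairs therefore tends to zero.

Truncation and Chebyshev's inequality now show that $H_1,H_2,H_3$ converge in $L^1$ to the means of (10). Since $EZ(Z-v)_+=\bar\Phi(v)$,
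$$H_1(u)\to\Psi(u),\qquad H_2(u)\to\int2a\bar\Phi(u/\tau)\,d\nu,\qquad H(u)\to F(u).\tag{11}$$

The functions $H_1$ and $H_3/\lambda$ are monotone in $u$. So are the two parts of $H_2$ coming from positive and from negative $S-T$. Each converges, by the same argument, to a continuous limit. Hence (11) also holds in probability uniformly on compact sets.

**Locating $\hat u$.** We have $F(u)\to0$ as $u\to\infty$, and
$$F'(u)=\int\frac{4a}\tau\left[\delta\,\Phi'(u/\tau)-E(Z-u/\tau)_+\right]d\nu ,$$
where $\Phi'$ is the normal density. For $v\le0$, $E(Z-v)_+\ge\Phi'(v)$. Since $\delta<1$ by (4), $F'<0$ on $(-\infty,0]$. If $F$ takes a negative value, its minimizers thus form a nonempty compact subset of $(0,\infty)$.

For $u\ge u_0>0$ we have $H(u)\ge-2H_2(u_0)$. The limit of this lower bound tends to zero as $u_0\to\infty$.

For the other tail, observe that
$$h^2S-2h(S-T)=\frac{(t-T)^2-(S-T)^2}{S}\,I(S>t)$$
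is nonincreasing in $t$ on $(0,T]$. So $H(u)\ge H_1(-u_0)-2H_2(-u_0)$ for $u\le-u_0$. The limit of this lower bound tends to $+\infty$ as $u_0\to\infty$.

The candidate values of $u$ become dense in every compact subset of $[0,\infty)$. By (8) and the uniform convergence, the distance from $\hat u$ to $[u_-,u_+]$ tends to zero in probability in case (i). In case (iii), the same comparison gives $\hat u\to\infty$ in probability.

**The risk.** The Cauchy–Schwarz inequality gives $H_2(u)\le(H_1(u)H_1(0))^{1/2}$. Since $H_3\ge0$ and $u=0$ is a candidate,
$$H_1(\hat u)\le2H(\hat u)+4H_1(0)\le2H(0)+4H_1(0)+o(1).$$
The right side converges in $L^1$, so $H_1(\hat u)$ is uniformly integrable. Parts (i) and (iii) now follow from (9), (11) and the monotonicity of $H_1$.

For (ii), the normal hazard rate at $v$ is at least $v$, so $G(v)\le2\bar\Phi(v)/v^2$ for $v>0$. Since $\tau$ is bounded, for large $u$ we have $G(u/\tau)\le\delta_0\bar\Phi(u/\tau)$. Splitting the integral at $\tau_0$ gives
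$$F(u)\le\bar\Phi(u/\tau_0)\left[-2\delta_0\int_{\tau\ge\tau_0}a\,d\nu+\frac{4\tau_0^2}{u^2}\int a\,d\nu\right],$$
which is negative for large $u$. ∎

### 5.2 Theorem 2

The proof rests on an identity for the omitted term.

**Lemma 2** *Let $z\sim N(0,V)$ and $S=\|z\|^2$, and define $D,\Delta,\kappa$ as in Section 2.3. There is a random variable $Y\ge0$, independent of $S$, with $EY\le4\kappa$, such that*
$$E\left[\eta(S)\,z'(V-D)z\right]=\Delta\;E\eta(S+Y)$$
*for every measurable $\eta\ge0$ with $ES\eta(S)<\infty$.*

*Proof.* Write $V=O\operatorname{diag}(v)O'$ with $O$ orthogonal, and let $P_{ij}=\sum_kO_{ki}^2O_{kj}^2$. The matrix $P$ is symmetric with unit row sums, and $(O'DO)_{jj}=\sum_iP_{ij}v_i$.

Put $s_i=E[\eta(S)(O'z)_i^2]$. The cross moments vanish by sign symmetry, so
$$E[\eta(S)z'(V-D)z]=\tfrac12\sum_{i,j}P_{ij}(v_i-v_j)(s_i-s_j).$$
Likewise $\Delta=\frac12\sum_{i,j}P_{ij}(v_i-v_j)^2$.

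For $\eta(s)=e^{-\theta s}$ we have $s_i=v_i(1+2\theta v_i)^{-1}Ee^{-\theta S}$. Hence
$$s_i-s_j=(v_i-v_j)\,E\eta(S+v_i\chi+v_j\chi'),$$
where $\chi,\chi'$ are independent $\chi^2_2$ variables, independent of $S$. By uniqueness of Laplace transforms, this holds for all $\eta$.

Let $Y=v_i\chi+v_j\chi'$, with the pair $(i,j)$ drawn with probability proportional to $P_{ij}(v_i-v_j)^2$. If $\Delta=0$, take $Y=0$. ∎

Now let $f=0$. Fix a small dyadic rational $\epsilon>0$, so that $\lambda=1+\epsilon$ is a candidate for large $N$. Put $\eta(s)=h(s/t)$. Stein's formula and Lemma 2 give
$$EU_b^D=E[\eta(S)^2S]-4\Delta\,E\eta'(S+Y)\le E[S\,I(S>t)].\tag{12}$$
Call a block *regular* if $D_b=\sigma_b^2I$ with $\sigma_b^2\ge1/K$. The estimates below are uniform over regular blocks.

**Correlated blocks have a negative expected criterion.** Let $p$ be the density of $S$. Polar coordinates show that $s^{1-L/2}p(s)$ is nonincreasing. Also $P(Y\le8K)\ge\frac12$. For $s\ge T\ge L/K$, the density of $S+Y$ at $s$ is therefore at least
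$$\tfrac12(1-8K/s)^{L/2}p(s)\ge c\,p(s).$$

For smooth, bounded, nondecreasing $k$, Stein's formula gives
$$E[(S-T)k(S)]=2E[k'(S)z'Vz]\le2K\,E[Sk'(S)].$$
Letting $k$ approach an indicator yields $(s-T)P(S>s)\le2Ks\,p(s)$. So
$$p(s)\ge\beta P(S>s)\quad\text{for }s\ge t,\qquad\beta=\epsilon/(4K).\tag{13}$$
Consequently
$$E\eta'(S+Y)\ge c\beta\int\eta'(s)P(S>s)\,ds=c\beta\,E\eta(S).$$

For any $\epsilon'>0$, split at $S=(1+2\epsilon')t$ and use (13) on the upper part. This gives
$$E[\eta(S)^2S]\le\left\{(1+2\epsilon')t\,h(1+2\epsilon')+\frac{[(1+2\epsilon')t+1/\beta]\,e^{-\beta\epsilon't}}{h(1+\epsilon')}\right\}E\eta(S).$$
Here $t$ is of order $L$, and $h(1+2\epsilon')\to0$ as $\epsilon'\to0$. Hence the left side is $o(L)E\eta(S)$.

If $\delta_b\ge\delta_0/2$, then $\Delta_b\ge\delta_0L/(2K^2)$. For such blocks and large $N$, (12) gives
$$EU_b^D\le-E\eta(S).\tag{14}$$

**Correlated blocks dominate the sum.** We claim that
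$$-L^{-1}\log P(S>(1+\epsilon)T)=(1-\delta_b)\epsilon^2/4+O(\epsilon^3)+o(1),\tag{15}$$
where the $O$ term depends only on $K$.

For $0\le\theta\le1/(4K)$, the cumulant generating function of $S-T$ is $Q\theta^2+O(L\theta^3)$. Its first derivative is $2Q\theta+O(L\theta^2)$, and its second is $O(L)$. Choose $\theta=\epsilon T/(2Q)+O(\epsilon^2)$ so that the first derivative equals $\epsilon T+\epsilon^2L$.

Chernoff's inequality gives the upper bound $\exp(-\epsilon^2T^2/(4Q)+O(L\epsilon^3))$. Under the law tilted by $\theta$, the variable $S-T$ lies in $(\epsilon T,\epsilon T+2\epsilon^2L)$ with probability tending to one, which gives the matching lower bound. Since $T^2/Q=L(1-\delta_b)$, (15) follows.

There are now four kinds of blocks.

* Regular blocks with $\delta_b\ge\delta_0$ number at least $cB$. Use (14), (15) and $E\eta(S)\ge h(1+\epsilon^2)P(S>(1+\epsilon^2)t)$. Each has
$$EU_b^D\le-\exp\{-L[(1-\delta_0)\epsilon^2/4+C\epsilon^3]\}.$$
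* Regular blocks with $\delta_0/2\le\delta_b<\delta_0$ have $EU_b^D\le0$.
* Regular blocks with $\delta_b<\delta_0/2$ satisfy, by (12), (13) and (15),
$$EU_b^D\le\exp\{-L[(1-\delta_0/2)\epsilon^2/4-C\epsilon^3]\}.$$
* The remaining blocks contribute at most $O(\log^2N)$ in total.

For small $\epsilon$ the first kind dominates. Since $L\le\log N$, we obtain $EU^D(1+\epsilon)\le-N^{1-\epsilon^2}$ for large $N$.

**A negative criterion forces a large estimate.** Since $h'\ge0$, (5) and the Cauchy–Schwarz inequality give
$$-U^D(1+\epsilon)-1\le-U^D(\hat\lambda)\le2\|\hat\mu(\hat\lambda)\|\Big(\sum_b\frac{(S_b-T_b)_+^2}{S_b}\Big)^{1/2}.$$
The last sum has mean at most $\sum_b2Q_b/T_b\le2KN$. Taking expectations,
$$(N^{1-\epsilon^2}-1)^2\le8KN\,E\|\hat\mu(\hat\lambda)\|^2 .$$
Thus $\mathrm{MSE}(0)\ge cN^{-2\epsilon^2}$, with $\epsilon$ arbitrarily small. ∎

For the hard rule, the criterion is $\sum_b(2T_b-S_b)I(S_b>\lambda T_b)$, and $\lambda=2$ minimizes every term. Hence $\|\hat\mu\|^2\ge\sum_b(S_b-2T_b)_+-1$. Averaging over permutations of the eigenvalues of $V_b$, and then applying Jensen's inequality and Cramér's theorem, gives
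$$E(S_b-2T_b)_+\ge\frac{T_b}L\,E(\chi^2_L-2L)_+=\frac{T_b}L\,e^{-L(1-\log2)/2+o(L)} .$$
This proves the bound stated after Theorem 2.

### 5.3 Theorem 3

Let $\omega$ denote a quantity bounded by a power of $\log N$, changing from line to line. Put $Z_b(\lambda)=\|\hat\mu_b(\lambda)-\mu_b\|^2$, $e_b=EZ_b$ and $e(\lambda)=\sum_be_b$.

Let $\Omega_b=\{z_b'V_b^+z_b\le25\log N\}$, where $V_b^+$ is the pseudoinverse. Then $P(\Omega_b^c)\le N^{-5}$, and $\|z_b\|^2\le\omega T_b$ on $\Omega_b$. Call a block *strong* if $\|\mu_b\|^2>T_b/4$, and *weak* otherwise.

**Strong blocks have $e_b\ge cT_b$.** Stein's formula gives $Ez'(\hat\mu-\mu)\ge T\,Eh$, so $e_b\ge T(Eh)^2$. This suffices if $Eh>1/25$. Otherwise
$$E\|\hat\mu\|\le\|\mu\|Eh+\sqrt{T\,Eh}\le\|\mu\|/2,$$
and so $e_b\ge T/16$.

**Weak blocks have $T_bP(S_b>t_b,\Omega_b)\le\omega e_b$.** Replace $z$ by $(1+\epsilon)z$, where $\epsilon=1/\log N$. If $S>t$, then $\|X\|$ increases by at least $\epsilon(\|X\|-\|\mu\|)\ge\epsilon\sqrt T/2$. So does $\|\hat\mu\|=\|X\|-t/\|X\|$. The two losses therefore sum to at least $\epsilon^2T/8$.

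On the dilation of $\Omega_b$, the law of $(1+\epsilon)z$ has density bounded by a constant with respect to the law of $z$. Taking expectations over $\{S>t\}\cap\Omega_b$ proves the claim.

**Concentration.** Set $Y_b=U_b^V+S_b-T_b$ for strong blocks and $Y_b=U_b^V+\|\mu_b\|^2$ for weak blocks. Then $EY_b=e_b$, and $\sum_bY_b-U^V$ does not depend on $\lambda$.

Let $k_b=0$ for strong blocks and $k_b=\|\mu_b\|^2$ for weak ones. By (7), the variables $(Y_b-k_b)I_{\Omega_b}$ and $(Z_b-k_b)I_{\Omega_b}$ are bounded by $\omega T_b\le\omega$. For weak blocks they vanish unless $S_b>t_b$. By the two preceding claims, their second moments are at most $\omega e_b$. The truncation changes the sum of the means by $o(1)$.

Each block is correlated with at most $Cw$ others in its level. So the blocks can be divided into $\omega$ classes, each consisting of independent blocks. Apply Bernstein's inequality in each class, with a union bound over $\mathcal L_0$. With probability at least $1-N^{-3}$,
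$$\Big|\sum_bY_b-e(\lambda)\Big|+\Big|\sum_bZ_b-e(\lambda)\Big|\le\omega\big(\sqrt{e(\lambda)}+1\big)\quad\text{for all }\lambda\in\mathcal L_0 .$$
On this event, $\sum_bZ_b(\hat\lambda)\le C\min_{\mathcal L_0}e+\omega$. By (7), its complement contributes $o(1)$ to the expected loss.

**The best threshold.** If $\|\mu_b\|>\sqrt t/2$, then $e_b\le4t$ by (7). Otherwise the block survives only if $\|z\|>\sqrt t/2$, and its loss is then at most $\|z\|^2$. Thus
$$e_b\le16\min(\|\mu_b\|^2,t_b)+E\big[\|z_b\|^2I(\|z_b\|^2>t_b/4)\big].$$
Since $E\exp(\|z\|^2/4\kappa)\le\exp(T/2\kappa)$,
$$P(\|z\|^2>t/4)\le\exp\{-(\lambda-8)T/(16\kappa)\}.$$

Always $T\ge\kappa$. At the largest $\lambda\in\mathcal L_0$ the tail terms therefore sum to $o(1)$, and Lemma 1 gives $e(\lambda)\le\omega N^{1/(2\alpha+1)}$.

Under the additional assumptions, $T/\kappa\ge c\log N$ outside $O(\log N)$ blocks. A large constant $\lambda$ then suffices, and the exceptional blocks cost $O(\log^2N)$. This gives $e(\lambda)\le CN^{1/(2\alpha+1)}$.

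The unshrunk coefficients and the interpolation error add at most $\omega$. Dividing by $N$ completes the proof. ∎

## 6 Appendix

### 6.1 Proof of Lemma 1

On an interval $I$,
$$\sup_Ig^2\le|I|^{-1}\int_Ig^2+2\int_I|gg'|,\qquad(\operatorname{osc}_Ig)^2\le|I|\int_I(g')^2 .$$
Apply these to the terms of (3), using the grid cells and the intervals of radius $w/N$ about the grid points. We obtain
$$\|f_k^*\|^2\le C(N+2^k)2^{-2k\alpha},$$
$$\|R\tilde f_k-f_k^*\|^2\le C2^{-2k\alpha}\min\{w(N+2^k),\,w^24^k/N\}\le Cw^22^{k(1-2\alpha)}.$$
Summing square roots over $k$ proves the first claim.

At level $j$, all but $O(1)$ rows of $W$ are unaffected by periodization. By Taylor's formula and the vanishing moments, the energy of $Wf_k^*$ in these rows is at most $CN2^{-2jr}\|f_k^{(r)}\|_{L^2}^2$. Use this bound for $k\le j$, and the bound on $\|f_k^*\|^2$ for $k>j$. Summing square roots shows that the energy of $Wf^*$ in these rows is at most $CN2^{-2j\alpha}$. Therefore
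$$\sum_b\min(\|\mu_b\|^2,t)\le Cw^2+C\sum_{j<J}\left[t+\min(N2^{-2j\alpha},2^jt/L)\right].$$
Summing the two geometric series gives the second claim. ∎

### 6.2 Proof of Corollary 1

Take $\sigma=1$; other values only rescale $a_b$. For a summable autocovariance $\gamma$, the coefficients at depth $m$ have autocovariance
$$c_m(l)=\sum_d\gamma(d)\,\langle g^{(m)},g^{(m)}_{\cdot+2^ml+d}\rangle .$$
By (2) and orthogonality,
$$c_m(l)\to I(l=0)\sum_d\gamma(d)\qquad\text{as }m\to\infty.\tag{16}$$

In each design we show that $(T_b,Q_b,\Delta_b)/L$ tends to a limit $(t_m,q_m,d_m)$ at depth $m$. The law $\nu$ then gives mass $2^{-m}$ to
$$(a_m,\tau_m,\delta_m)=\big(q_m/t_m,\ \sqrt{2q_m}/t_m,\ d_m/q_m\big).$$

**Design (a).** Condition (A1) holds with bounded $w$. Outside $O(1)$ blocks per level, $V_b$ is Toeplitz with entries $c_m(l)$, and these vanish for $|l|>C$. Each $c_m(0)$ is positive, because the spectral density has only one zero. By (16), $\inf_mc_m(0)>0$.

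So (A2) holds with $t_m=c_m(0)$, $q_m=\sum_lc_m(l)^2$ and $d_m=q_m-t_m^2$. The $\tau_m$ are bounded, $\delta_m=1-2/\tau_m^2$, and $\delta_1>0$ by (6). Theorem 1(ii) applies with $\tau_0=\tau_1$. The hypotheses of Theorems 2 and 3 hold as well.

**Design (b).** Measure length in grid units. We have $0\le\Gamma_{ii'}\le1$, and $\Gamma_{ii'}=0$ if two design points separate the two grid points. Hence
$$\|\Gamma_{ii'}\|_{L^4}\le Ce^{-c|i-i'|}.\tag{17}$$
With probability tending to one the largest gap is $O(\log N)$, and then (A1) holds with $w=C\log N$.

*A variance bound.* For constants $\beta_{ii'}$,
$$\operatorname{Var}\sum_{i,i'}\beta_{ii'}\Gamma_{ii'}\le C\sum_{i,i'}\beta_{ii'}^2e^{-c|i-i'|}.\tag{18}$$
To prove this, add a point $x$ to a design of $n-1$ points. Let $I_x$ be the set of grid points in the gap containing $x$ and in its two neighbors. Only entries with $i,i'\in I_x$ change. The squared change in the sum is thus at most $|I_x|^2\sum_{i,i'\in I_x}\beta_{ii'}^2$.

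The gaps have exponential tails, so $E[|I_x|^2I(i,i'\in I_x)]\le Ce^{-c(|x-i|+|x-i'|)}$. The Efron–Stein inequality [8] bounds the variance by $n$ times the mean squared change. Integrating over $x$ gives (18).

*Moments.* Call a block *interior* if its windows stay at distance at least $\log N$ from both ends. There are $O(\log N)$ other blocks, each with $a_b\le w$, and they do not affect (A2).

Seen from interior positions, the design converges locally to a Poisson process of rate $\rho$. Seen from two positions whose distance diverges, it converges to two independent such processes. In particular, $E\Gamma_{i,i+d}\to\gamma(d)$ uniformly in the interior, where $\gamma\ge0$ decays exponentially and $\gamma(0)\ge\frac12$.

Let $v(k,l)$ be the entries of $V_b$ for an interior block of depth $m$. By (2), (17) and (18), uniformly in $m$,
$$Ev(k,l)=c_m(l-k)+o(1),\qquad\|v(k,l)\|_{L^4}\le Ce^{-c|k-l|},$$
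$$\operatorname{Var}v(k,l)\le C2^{-m},\qquad\operatorname{Var}T_b\le CL.\tag{19}$$
It follows that $EQ_b^2\le CL^2$ and $E\kappa_b^4\le E\operatorname{tr}V_b^4\le CL$.

For fixed $m$ the entries are bounded, and distant entries are asymptotically independent. Chebyshev's inequality at each lag, with domination by (19), gives $(T_b,Q_b,\Delta_b)/L\to(t_m,q_m,d_m)$ in probability, uniformly over interior blocks of that depth. Here $t_m=c_m(0)$, and in the Poisson model
$$q_m=\sum_lEv(0,l)^2,\qquad d_m=\sum_{l\ne0}Ev(0,l)^2 .$$

*Every depth is correlated.* Take two coefficients with disjoint windows. With positive probability, all of the following occur:

* exactly one Poisson point lies between the windows;
* a point lies between the last two grid points of the first window;
* a point lies between the first two grid points of the second window.

The two coefficients then share exactly one observation. It enters each of them through a single nonzero end entry of the filter, so their covariance is nonzero. Hence $d_m>0$ and $t_m>0$. By (4), $\tau_m^2>2$.

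By (16) and (19), $t_m\to\sum_d\gamma(d)>0$ and $q_m\to(\sum_d\gamma(d))^2$. So $\inf_mt_m>0$ and $\tau_m^2\to2$. Thus the $\tau_m$ are bounded, and only finitely many are at least $\tau_1$. Each of these depths has $\delta_m>0$, so the condition of Theorem 1(ii) holds with $\tau_0=\tau_1$.

*Completion.* Since $\inf_mt_m>0$, (19) gives $P(T_b<cL)\le C/L$ for all interior blocks. Because $a_b\le\sqrt{Q_b}$, Hölder's inequality yields
$$Ea_b^{4/3}\le E\big(Q_b/(cL)\big)^{4/3}+(EQ_b^2)^{1/3}\,P(T_b<cL)^{2/3}\le C.$$
Also $\kappa_b^2/Q_b=O_P(L^{-1/2})$.

All the convergences in (A2) therefore hold in probability over the design. Every subsequence has a further subsequence along which (A1) and (A2) hold almost surely, with the same $\nu$. Applying Theorem 1 along these subsequences gives the bounds for BlockSure, and Theorem 3 applies whenever (A1) holds. ∎
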